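\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\gsh}{\bar g_{\mathfrak{sh}}}

\title{A short proof of strong stationarity for a non-smooth elliptic control problem with non-linear dependence on the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimality system obtained by Betz \cite{betz} for a control constrained problem with a non-smooth semilinear state equation. The original proof first smooths the equation and then recovers the sign of the adjoint state by means of specially constructed test functions. Here, a fixed point argument for the linearized problem produces two adjoint states. They agree where the control constraint is inactive, and the sign follows by subtracting their equations. The argument needs fewer hypotheses than the original one, and it gives the sign outside the active set, not only outside its closure.
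\end{abstract}

\section{Introduction}

We study first-order necessary conditions for the problem
\begin{equation}\tag{$P_\eps$}\label{P}
\left.
\begin{aligned}
\min_{g\in\FF}\quad&\int_E (y-y_d)^2\,dx+\alpha\int_D\big(1-H_\eps(g)\big)\,dx+\frac12\|g-\gsh\|_\WW^2\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\eps H_\eps(g)y=f+\eps g\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.
\end{aligned}
\quad\right\}
\end{equation}
Here $D\subset\R^N$, $N\in\{2,3\}$, is a bounded $C^{1,1}$ domain and $E$ is a subdomain. The data are $\eps>0$, $\alpha\ge0$, $f\in L^2(D)$, $y_d\in L^2(E)$ and $\gsh\in\FF$. The function $H_\eps$ is a smoothed Heaviside function, whereas $\beta$ may have kinks. For a fixed $s>0$, the Hilbert space of controls and the admissible set are
\begin{gather*}
\WW:=L^2(D)\cap H^s(D\setminus\bar E),\qquad
\|g\|_\WW^2:=\|g\|_{L^2(D)}^2+\|g\|_{H^s(D\setminus\bar E)}^2,\\
\FF:=\{g\in\WW: g\le0\text{ a.e.\ in }E\}.
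\end{gather*}

Betz introduced \eqref{P} in \cite{approx} to approximate a shape optimization problem. The main theorem of \cite{betz}, Theorem 3.15 there, gives an optimality system for its local minimizers. Besides an adjoint equation and a gradient inequality, this system prescribes the sign of the adjoint state on the set where the state lies at a kink of $\beta$. Under a further constraint qualification it is of \emph{strong stationary} type \cite[Thm.\,3.19]{betz}. This means that it is equivalent to \emph{B-stationarity}, the absence of feasible directions of first-order descent. Our purpose is to prove both theorems by a simpler argument.

The terminology comes from programs with complementarity constraints \cite{scheel}. For control problems, adjoint equations are usually found by smoothing \cite{barbu}, and sign conditions by testing B-stationarity with a sufficiently rich set of directions. The latter method originates in \cite{mignot} and was carried over to non-smooth PDEs in \cite{susu,ccmw}. Control constraints restrict the available directions; this case is treated in \cite{wachs14,mcrf,dong,nhu}. The proof in \cite{betz}, like the one in \cite{mcrf}, uses both techniques. First, $\beta$ is mollified, the minimizer is approximated by minimizers of smooth problems, and the limit multiplier is identified using the local convexity or concavity of $\beta$. Then the linearized equation is inverted on test functions which vanish on shrinking neighborhoods of the active set.

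The paper is arranged as follows. Section \ref{sec:pre} contains the assumptions and the solvability of the state equation. Subsection \ref{sec:B} derives B-stationarity. These two steps are standard and are included so that no result of \cite{betz} has to be quoted. The new argument is in subsection \ref{sec:strong}. Its starting point is that, wherever the adjoint state has the \emph{wrong} sign, the linearization error has the \emph{right} one, whatever the value of the multiplier. We may therefore prescribe the multiplier on that set, once as the right and once as the left derivative of $\beta$ (Lemma \ref{lem:two}). Off the active set, the two resulting adjoint equations are compatible only if the wrong sign does not occur (Theorem \ref{thm:main}). No approximating control problems, density arguments or neighborhoods of the active set are needed. Section \ref{sec:data} records a case in which no assumption on the minimizer remains.

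The idea of comparing several multipliers is not ours. For complementarity constraints, it is classical to derive strong stationarity from the multipliers of different branches together with a uniqueness property; see \cite{scheel,wachs15}, and \cite{harder} for families of branch multipliers in Lebesgue spaces. The closest work is that of Nhu and Son \cite[Thms.\,2.2, 2.5]{nhu}, on a planar problem with one kink and linearly acting controls. They too subtract two adjoint equations and use that Laplacians vanish on level sets, and the last step of our proof is a variant of theirs. Their adjoint states come from Bouligand generalized derivatives, which are built from sequences of G\^ateaux points by means of a strong maximum principle, and their constraint qualification again involves the closure of the active set. What we add is the direct construction in Lemma \ref{lem:two}. Its tools, a projection and a fixed point theorem, are familiar from the existence theory for variational inequalities \cite{ks}.

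\subsection*{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(D)$, and $Y:=H_0^1(D)\cap H^2(D)$. Lebesgue measure is denoted by $\mu$, and the characteristic function of a set $B$ by $\chi_B$. Finally, $t^\pm:=\max\{\pm t,0\}$.

\section{Assumptions and preliminary results}\label{sec:pre}

The following hypotheses are the standing ones of \cite{betz}, and they are in force throughout.

\begin{assumption}[The non-linearity and the subdomain]\label{assu:stand}
The function $\beta:\R\to\R$ is non-decreasing and locally Lipschitz continuous, and it has a right derivative $\beta'_+$ and a left derivative $\beta'_-$ at every point. The subdomain $E$ satisfies $\bar E\subset D$ and $\mu(\partial E)=0$.
\end{assumption}

\begin{definition}
We set $H_\eps(t):=t^2(3\eps-2t)/\eps^3$ for $0<t<\eps$, $H_\eps(t):=0$ for $t\le0$, and $H_\eps(t):=1$ for $t\ge\eps$.
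\end{definition}

Thus $H_\eps\in C^1(\R)$ takes values in $[0,1]$, we have $0\le H_\eps'\le 3/(2\eps)$, and $H_\eps'=0$ on $(-\infty,0]$.

Apart from elementary functional analysis and the weak maximum principle, we use three textbook facts.
\begin{itemize}
\item[(F1)] The operator $-\Delta:Y\to L^2(D)$ is an isomorphism, and $Y$ is compactly embedded in $C(\bar D)$ \cite[Thms.\,9.15, 7.26]{gt}.
\item[(F2)] If $v\in H^1(D)$, then $\nabla v=0$ a.e.\ in $\{v=0\}$ \cite[Lem.\,7.7]{gt}. If $v\in H^2(D)$, applying this also to the first derivatives gives $\Delta v=0$ a.e.\ in $\{v=0\}$.
\item[(F3)] (Schauder) A continuous map of a non-empty closed convex subset of a Banach space into itself has a fixed point, provided its range is relatively compact \cite[Cor.\,11.2]{gt}.
\end{itemize}

One standard lemma covers all the equations that we shall meet.

\begin{lemma}[Monotone equations]\label{lem:pde}
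Let $d:D\times\R\to\R$ be measurable in the first variable, with $d(\cdot,0)=0$ and
\[
0\le d(x,t_1)-d(x,t_2)\le L\,(t_1-t_2)\quad\text{for a.e.\ }x\in D\text{ and all }t_1\ge t_2.
\]
Then $-\Delta u+d(\cdot,u)=v$ has a unique solution $u\in Y$ for each $v\in L^2(D)$. The solutions for two right-hand sides satisfy
\begin{equation}\label{est}
\|u_1-u_2\|_{L^\infty(D)}\le C\|v_1-v_2\|,\qquad
\|u_1-u_2\|_{H^2(D)}\le C(1+L)\|v_1-v_2\|,
\end{equation}
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
This is done in Appendix \ref{app}.
\end{proof}

To solve the state equation for $g\in L^2(D)$, put $v:=f+\eps g-\beta(0)$, choose $M>C\|v\|$, and let $\beta_M(t):=\beta(\max\{-M,\min\{t,M\}\})$. Apply the lemma with $d(x,t)=\beta_M(t)-\beta(0)+H_\eps(g(x))t/\eps$. By \eqref{est} with $v_2=0$, the solution is bounded by $M$, so it solves the state equation. It is the only solution in $Y$, since $M$ can be taken arbitrarily large. We denote it by $S(g)$.

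\section{Optimality conditions for \texorpdfstring{\eqref{P}}{(P)}}

\begin{definition}
Let $j(g)$ be the objective of \eqref{P} evaluated at $y=S(g)$. A control $\bar g\in\FF$ is \emph{locally optimal} if $j(\bar g)\le j(g)$ for all $g\in\FF$ in some $L^2(D)$-neighborhood of $\bar g$.
\end{definition}

From now on we fix $\bar g\in\FF$, not necessarily optimal, and put $\bar y:=S(\bar g)$. The set $K:=\FF-\bar g$ is closed and convex in $\WW$ and contains $0$. We abbreviate
\begin{gather*}
m:=\frac{\beta'_+(\bar y)+\beta'_-(\bar y)}2,\qquad
r:=\frac{\beta'_+(\bar y)-\beta'_-(\bar y)}2,\qquad
c:=m+\frac1\eps H_\eps(\bar g),\\
w:=\eps-\frac1\eps H_\eps'(\bar g)\bar y,\qquad
q:=2\chi_E(\bar y-y_d),\qquad
\ell(h):=(\bar g-\gsh,h)_\WW-\alpha\,(H_\eps'(\bar g),h).
\end{gather*}
The functions $\beta'_\pm(\bar y)$ are pointwise limits of continuous, non-negative, uniformly bounded difference quotients. Hence $m,r,c,w\in L^\infty(D)$ and $|r|\le m\le c$. The directional derivative of $\beta$ at $\bar y$ in direction $t$ is $mt+r|t|$.

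\subsection{B-stationarity}\label{sec:B}

Since $|r|\le c$, Lemma \ref{lem:pde} applies to the linearized equation
\begin{equation}\label{lin}
-\Delta u+cu+r|u|=wh.
\end{equation}
We denote its solution by $U(h)\in Y$. The map $U:L^2(D)\to L^\infty(D)$ is Lipschitz continuous. The next lemma is proved by the usual argument with difference quotients, cf.\ \cite[Thm.\,2.2]{ccmw} and \cite[Lem.\,3.8]{betz}.

\begin{lemma}[B-stationarity]\label{lem:B}
For each $h\in\WW$, the directional derivative $j'(\bar g;h)$ exists and equals $(q,U(h))+\ell(h)$. If $\bar g$ is locally optimal, then
\begin{equation}\label{B}
j'(\bar g;h)\ge0\quad\forall\,h\in K.
\end{equation}
\end{lemma}

\begin{proof}
For $0<\tau\le1$, the quotient $u_\tau:=(S(\bar g+\tau h)-\bar y)/\tau$ solves
\[
-\Delta u_\tau+\frac{\beta(\bar y+\tau u_\tau)-\beta(\bar y)}{\tau}+\frac1\eps H_\eps(\bar g+\tau h)u_\tau
=\eps h-\frac{H_\eps(\bar g+\tau h)-H_\eps(\bar g)}{\eps\tau}\,\bar y.
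\]
As $\tau\searrow0$, the right-hand side tends to $wh$ in $L^2(D)$, by dominated convergence. The states $S(\bar g+\tau h)$, $0\le\tau\le1$, have a common bound $M$, so we may replace $\beta$ by $\beta_M$ in this equation. Then Lemma \ref{lem:pde} applies with $L$ independent of $\tau$, and $\{u_\tau\}$ is bounded in $Y$.

By (F1), every sequence $\tau\searrow0$ has a subsequence along which $u_\tau$ converges to some $u$, weakly in $Y$ and uniformly. By Assumption \ref{assu:stand}, the sum of the two zero-order terms on the left then converges pointwise and boundedly to $cu+r|u|$. Hence $u=U(h)$, and so $u_\tau\to U(h)$ uniformly as $\tau\searrow0$. The tracking term therefore has the derivative $(q,U(h))$, and the other two terms of $j$ contribute $\ell(h)$. Finally, \eqref{B} holds at a local optimum because $\FF$ is convex.
\end{proof}

\subsection{Strong stationarity}\label{sec:strong}

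Let $\Sigma:=\{\sigma\in L^2(D):|\sigma|\le1\text{ a.e.}\}$. The measurable functions lying between $\beta'_-(\bar y)$ and $\beta'_+(\bar y)$ are exactly those of the form $m+r\sigma$ with $\sigma\in\Sigma$. Since $0\le c+r\sigma\le2c$, Lemma \ref{lem:pde} and the Riesz theorem define, for each $\sigma\in\Sigma$, an adjoint state $p_\sigma\in Y$ and a gradient $G_\sigma\in\WW$ by
\begin{equation}\label{adj}
-\Delta p_\sigma+(c+r\sigma)p_\sigma=q,\qquad
(G_\sigma,h)_\WW=(wp_\sigma,h)+\ell(h)\quad\forall\,h\in\WW.
\end{equation}
Testing the adjoint equation with $U(h)$ and \eqref{lin} with $p_\sigma$ gives
\begin{equation}\label{key}
j'(\bar g;h)=(G_\sigma,h)_\WW-\int_D rp_\sigma\,\big(|U(h)|-\sigma U(h)\big)\,dx
\qquad\forall\,h\in\WW,\ \sigma\in\Sigma.
\end{equation}
The same identity underlies the proofs in \cite{betz}. The bracket in the integral is non-negative, so the set $\{rp_\sigma>0\}$ can only lower the right-hand side, whatever values $\sigma$ takes there. The following lemma exploits this freedom.

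\begin{lemma}[Two multipliers]\label{lem:two}
Suppose that \eqref{B} holds, and let $\kappa\in\{-1,1\}$. Then there is $\sigma\in\Sigma$ such that
\begin{equation}\label{two}
(G_\sigma,h)_\WW\ge0\quad\forall\,h\in K
\qquad\text{and}\qquad
\sigma=\kappa\ \text{ a.e.\ in }\{rp_\sigma>0\}.
\end{equation}
\end{lemma}

\begin{proof}
For $\sigma\in\Sigma$, let $h_\sigma\in K$ be the projection of $-G_\sigma$ onto $K$ in $\WW$, so that
\begin{equation}\label{proj}
(G_\sigma+h_\sigma,h-h_\sigma)_\WW\ge0\quad\forall\,h\in K.
\end{equation}
Define
\[
\Psi(\sigma):=\kappa\,(rp_\sigma)^+ +(rp_\sigma)^-\,U(h_\sigma).
\]

(I) \emph{There is $\sigma\in\Sigma$ with $\sigma\Psi(\sigma)=|\Psi(\sigma)|$ a.e.}
Let $\sigma_n\in\Sigma$ converge to $\sigma$ weakly in $L^2(D)$. By \eqref{est}, $\{p_{\sigma_n}\}$ is bounded in $Y$. Each weakly convergent subsequence converges uniformly, so its limit solves the adjoint equation for $\sigma$. Hence $p_{\sigma_n}\to p_\sigma$ uniformly, and $G_{\sigma_n}\to G_\sigma$ in $\WW$. Since the projection and $U$ are Lipschitz continuous, $\Psi(\sigma_n)\to\Psi(\sigma)$ in $L^\infty(D)$.

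As $\Sigma$ is weakly sequentially compact, it follows that $\Psi:\Sigma\to L^2(D)$ is continuous and has compact range. By (F3), for each $n\ge1$ the map $\sigma\mapsto\Psi(\sigma)/(|\Psi(\sigma)|+1/n)$ has a fixed point $\sigma_n\in\Sigma$. It satisfies
\[
0\le|\Psi(\sigma_n)|-\sigma_n\Psi(\sigma_n)\le1/n\quad\text{a.e.\ in }D.
\]
Passing to the limit along a weakly convergent subsequence of $\{\sigma_n\}$ proves the claim.

(II) \emph{This $\sigma$ satisfies \eqref{two}.}
The identity in (I) says that $\sigma=\kappa$ a.e.\ in $\{rp_\sigma>0\}$, and that $\sigma U(h_\sigma)=|U(h_\sigma)|$ a.e.\ in $\{rp_\sigma<0\}$. For $h=h_\sigma$, the integrand in \eqref{key} is therefore non-negative. Using in turn \eqref{B}, \eqref{key}, and \eqref{proj} with $h=0$, we get
\[
0\le j'(\bar g;h_\sigma)\le(G_\sigma,h_\sigma)_\WW\le-\|h_\sigma\|_\WW^2.
\]
Thus $h_\sigma=0$, and \eqref{proj} becomes the inequality in \eqref{two}.
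\end{proof}

\begin{definition}
The active set, and the sets where the state lies at a convex or a concave kink, are
\[
\Act:=\{x\in E:\bar g(x)=0\},\qquad D_+:=\{r>0\},\qquad D_-:=\{r<0\}.
\]
\end{definition}

\begin{assumption}[Constraint qualification]\label{assu:cq}
We have $w\ne0$ a.e.\ in $D_+\cup D_-$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\bar g\in\FF$ be locally optimal or, more generally, satisfy \eqref{B}. Suppose that Assumption \ref{assu:cq} holds. Then there are $p\in H_0^1(D)\cap H^2(D)$ and $\zeta\in L^\infty(D)$ such that
\begin{subequations}\label{sys}
\begin{gather}
-\Delta p+\zeta p+\frac1\eps H_\eps(\bar g)p=2\chi_E(\bar y-y_d)\quad\text{in }D,\label{sys:adj}\\
\min\{\beta'_-(\bar y),\beta'_+(\bar y)\}\le\zeta\le\max\{\beta'_-(\bar y),\beta'_+(\bar y)\}\quad\text{a.e.\ in }D,\label{sys:zeta}\\
\Big(p\big[\eps-\tfrac1\eps H_\eps'(\bar g)\bar y\big]-\alpha H_\eps'(\bar g),\,g-\bar g\Big)+(\bar g-\gsh,g-\bar g)_\WW\ge0\quad\forall\,g\in\FF,\label{sys:grad}\\
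p\le0\quad\text{a.e.\ in }\Act,\label{sys:act}\\
p\le0\quad\text{a.e.\ in }D_+\setminus\Act,\qquad p\ge0\quad\text{a.e.\ in }D_-\setminus\Act.\label{sys:sign}
\end{gather}
\end{subequations}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:B}, \eqref{B} holds in either case. Let $\sigma$ and $\tilde\sigma$ be given by Lemma \ref{lem:two} for $\kappa=1$ and $\kappa=-1$, respectively. Put $p:=p_\sigma$, $\tilde p:=p_{\tilde\sigma}$ and $\zeta:=m+r\sigma$. Then \eqref{sys:adj}--\eqref{sys:grad} follow from \eqref{adj} and \eqref{two}.

For measurable $B\subset\Act$, insert $g=\bar g-\chi_B\in\FF$ into \eqref{sys:grad}. Since $\bar g=H_\eps'(\bar g)=0$ on $B$ and $\chi_B=0$ on $D\setminus\bar E$, we get $\int_B(\eps p-\gsh)\,dx\le0$. Hence $\eps p\le\gsh\le0$ a.e.\ in $\Act$, which is \eqref{sys:act}.

It remains to prove \eqref{sys:sign}. If $h$ and $-h$ both belong to $K$, then $(G_\sigma,h)_\WW=(G_{\tilde\sigma},h)_\WW=0$ by \eqref{two}, and so
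\[
(w(p-\tilde p),h)=0.
\]
This applies to $h\in C_c^\infty(D\setminus\bar E)$, and to $h=\phi\bar g$ with $\phi\in C_c^\infty(E)$, $|\phi|\le1$. As $\mu(\partial E)=0$, it follows that $p=\tilde p$ a.e.\ in $I:=\{w\ne0\}\setminus\Act$. By (F2), also $\Delta p=\Delta\tilde p$ a.e.\ in $I$. Subtracting the two adjoint equations leaves
\[
(\sigma-\tilde\sigma)\,rp=0\quad\text{a.e.\ in }I.
\]
But a.e.\ in $I\cap\{rp>0\}$ we also have $r\tilde p>0$, and hence $\sigma-\tilde\sigma=2$ by \eqref{two}. So this set has measure zero, that is, $rp\le0$ a.e.\ in $I$. By Assumption \ref{assu:cq}, this gives \eqref{sys:sign}.
\end{proof}

\begin{remark}[Theorem \ref{thm:main} contains {\cite[Thm.\,3.15]{betz}}]\label{rem:compare}
That theorem assumes that $w\ne0$ a.e.\ in $D\setminus\bar E$ and $1/w\in L^2(D\setminus\bar E)$ \cite[Assump.\,3.13]{betz}. The first condition alone implies Assumption \ref{assu:cq}, since $w=\eps$ a.e.\ in $E$ and $\mu(\partial E)=0$. It also assumes that the kinks of $\beta$ are separated, and that $\beta$ is convex or concave near each of them and $C^1$ away from them \cite[Assump.\,3.3]{betz}. We have not used this. When it holds, the sets $D_n^{convex}$ and $D_n^{concave}$ of \cite{betz} are $D_+$ and $D_-$, because $\beta'_+>\beta'_-$ at a kink of a convex function and $\beta'_+<\beta'_-$ at a kink of a concave one.

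The conclusion in \cite{betz} consists of \eqref{sys:adj}--\eqref{sys:act} and the signs in \eqref{sys:sign} on $D_\pm\setminus\overline{\Act}$, for every representative of $\bar g$. If $\mu(\Act)=0$, the signs are asserted on all of $D_\pm$. Both statements follow from \eqref{sys:sign}, since $\Act\subset\overline{\Act}$ and a change of representative alters $\Act$ only by a null set.
\end{remark}

The converse implication can be read off from \eqref{key}.

\begin{theorem}[Strong stationarity]\label{thm:equiv}
Let $\bar g\in\FF$ satisfy $\mu(D_-\cap\Act)=0$. If \eqref{sys} holds for some $p\in Y$ and $\zeta\in L^\infty(D)$, then \eqref{B} holds. Under Assumption \ref{assu:cq}, the two conditions are equivalent.
\end{theorem}

\begin{proof}
By \eqref{sys:zeta} and \eqref{sys:adj}, $\zeta=m+r\sigma$ and $p=p_\sigma$ for some $\sigma\in\Sigma$. From \eqref{sys:act}, \eqref{sys:sign} and $\mu(D_-\cap\Act)=0$ we get $rp\le0$ a.e.\ in $D$. Hence \eqref{key} and \eqref{sys:grad} give $j'(\bar g;h)\ge(G_\sigma,h)_\WW\ge0$ for all $h\in K$. The other implication is Theorem \ref{thm:main}.
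\end{proof}

\begin{remark}
In \cite[Thm.\,3.19]{betz}, both $D_+\cap(\overline{\Act}\setminus\Act)$ and $D_-\cap\overline{\Act}$ are assumed to have measure zero. Then $\mu(D_-\cap\Act)=0$, and the system of \cite{betz} coincides with \eqref{sys}. That theorem is therefore a special case of Theorem \ref{thm:equiv}.
\end{remark}

\section{A condition on the data which implies Assumption \ref{assu:cq}}\label{sec:data}

Assumption \ref{assu:cq} concerns only the points at which the state lies at a kink. It can therefore be checked from the position of the kinks.

\begin{corollary}
If $\beta$ is differentiable at every $t\ge2\eps^3/3$, then Assumption \ref{assu:cq} holds for each $\bar g\in\FF$. If, in addition, $\beta'_-\le\beta'_+$ on $\R$, then \eqref{B} and \eqref{sys} are equivalent for each $\bar g\in\FF$.
\end{corollary}

\begin{proof}
Where $w=0$, we have $H_\eps'(\bar g)\bar y=\eps^2$. Since $0\le H_\eps'\le3/(2\eps)$, this forces $\bar y\ge2\eps^3/3$, and hence $r=0$. Under the additional hypothesis $D_-$ is empty, so Theorem \ref{thm:equiv} applies.
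\end{proof}

For example, if $\beta=\max\{0,\cdot\}$, then every local optimum of \eqref{P} is strongly stationary, for all data and all $\eps>0$.

\appendix
\section{Proof of Lemma \ref{lem:pde}}\label{app}

The functional
\[
u\mapsto\frac12\|\nabla u\|^2+\int_D\int_0^{u(x)}d(x,t)\,dt\,dx-(v,u)
\]
is convex, continuous, coercive and G\^ateaux differentiable on $H_0^1(D)$. It thus has a minimizer $u$, which is a weak solution. Since $|d(\cdot,u)|\le L|u|$, (F1) gives $u\in Y$.

Let $u_1,u_2$ be solutions for $v_1,v_2$, and let $z\in Y$ solve $-\Delta z=|v_1-v_2|$. By the weak maximum principle, $z\ge0$. The function $\varphi:=(u_1-u_2-z)^+\in H_0^1(D)$ is therefore positive only where $u_1>u_2$, and
\[
\|\nabla\varphi\|^2=\big(v_1-v_2-|v_1-v_2|,\varphi\big)-\big(d(\cdot,u_1)-d(\cdot,u_2),\varphi\big)\le0.
\]
So $u_1-u_2\le z$ and, by symmetry, $|u_1-u_2|\le z$. With (F1), this yields the first estimate in \eqref{est}, and with it uniqueness. The second estimate follows from the first one, (F1), and $\|\Delta(u_1-u_2)\|\le\|v_1-v_2\|+L\|u_1-u_2\|$.\qed

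\end{document}
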